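# Rényi Order Parameters for Curves on Lattices: How Much Entropy Does It Take to Hide a Curve?

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a tree, the detectability of a curve in clutter is governed by the order parameter $K=D(P_{\rm on}\|P_{\rm off})-h$, where $h$ is the entropy rate of the curve's shape. We ask how much of the "impossible" region $K<0$ survives on a lattice, assuming stationary ergodic shape priors and conditionally independent filter responses. We treat the $(1+d)$-dimensional pyramids, and a planar lattice of oriented segments for which $d=3$. Replacing the Kullback–Leibler divergence by the Rényi divergence of order $1+1/d$ gives a parameter $K^*>K$. If $K^*>0$, a positive fraction of the curve can be located, whatever the prior. For $d\ge2$ this is best possible, provided the cue is weak or the moves are long enough. Under that proviso we construct ergodic priors, with $K^*$ arbitrarily close to zero, for which every estimator locates only $O(\sqrt N)$ of the $N$ sites on average. For $d=1$ no prior hides the curve.

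**Keywords:** Bayesian inference, curve detection, order parameters, Rényi divergence, unpredictable paths

## 1. Introduction

When is a curve in clutter so faint that no part of it can be found? Yuille, Coughlan, Wu and Zhu (2001), building on Yuille and Coughlan (2000), address this question for the road model of Geman and Jedynak (1996). When the competing paths form a tree, their Bayes risk jumps between zero and one at $K=0$. They call the region where $K<0$ for the true prior the *ultra regime*, and regard it as unsolvable by any method.

Paths on a lattice can meet again after parting. For lattices, Yuille et al. compute the expected number of misleading paths, and they infer from simulations that $K$ needs a small upward correction. Since their framework allows ergodic priors, one might hope that a sufficiently tree-like prior makes the correction vanish.

We show that no prior does, and we identify the smallest possible correction. A long curve contains rare stretches where the filter responses are unusually strong. Clutter contains such stretches too, but a lattice grows only polynomially, so they may be too scattered for one path to collect many of them. If $n$ moves reach about $n^d$ states, this effect is measured by the Rényi divergence $D_{1+1/d}$.

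Call a curve *hidden* if the fraction of it that can be located tends to zero. Our main result is
$$\inf\{\text{entropy rates of ergodic priors that hide the curve}\}=D_{1+1/d}(P_{\rm on}\|P_{\rm off}).\tag{1}$$
We prove "$\ge$" for every cue on all the lattices of Section 2. We prove "$\le$" for $d\ge2$ under the weak-cue condition (4), which every cue satisfies once the allowed moves are long enough. For faint cues $D_{1+1/d}\approx(1+1/d)D$. So hiding a faint curve in a volume ($d=2$) takes about 50% more entropy than the tree analysis predicts.

Several lines of earlier work are close to ours. Kim and Lamacraft (2024) and McCulloch and Nahum (2026) study random-walk targets by the methods of statistical physics, identifying the likelihood ratio with a directed polymer partition function. For polymers with independent steps, the critical moment of this function is known to be $1+2/d$ for the simple walk with $d\ge3$, with analogues for heavy-tailed walks; see Junk and Lacoin (2025) and the work of Junk cited there. Their arguments also scan for rare strong stretches. Our lower bound uses the same mechanism, and for independent moves on a pyramid it should be regarded as known. We extend it to all ergodic priors, but the main new result is the matching construction.

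Arias-Castro et al. (2008) hide weak signals in dimension three and higher by a second moment argument, using the unpredictable paths of Benjamini, Pemantle and Peres (1998). That argument cannot give (1). Two independent curves coincide with probability at least $e^{-Nh-o(N)}$, so a bounded second moment already requires $h\ge D_2$.

Our construction combines three known ideas: multiscale paths in the style of Häggström and Mossel (1998), random coding (Shannon, 1948), and size-biased fractional moment estimates (Birkner, 2004; Derrida et al., 2009). We know of no earlier determination of the infimum in (1).

Section 2 defines the problem. Section 3 proves the lower bound, shows that a generic model can exploit it, and treats $d=1$. Section 4 gives the construction.

## 2. The Bayesian Ensemble

### 2.1. Two Lattices

A curve starts at $x_0=0$ and is specified by moves $t_1,t_2,\dots$. Fix an integer $R\ge1$.

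* In the *pyramid* with parameter $d$, we have $x_i=x_{i-1}+t_i\in\mathbb Z^d$ and $t_i\in\{-R,\dots,R\}^d$. Yuille et al. simulate $d=R=1$. The case $d=2$ describes a curve in a volume, or a moving point in a video.
* In the *turning lattice*, $x_i=(p_i,v_i)\in\mathbb Z^2$ is the position and slope of a planar segment. The update is $v_i=v_{i-1}+t_i$, $p_i=p_{i-1}+v_i$, with $t_i\in\{-R,\dots,R\}$. This is a small-angle idealization of the Geman–Jedynak turns, in which slopes are unbounded. Here we set $d=3$.

In both cases $x_i=\Phi x_{i-1}+Vt_i$, with $\Phi$ invertible and $V$ injective. A word $c$ of $n$ moves takes $x$ to $\Phi^nx+\mathrm{eff}(c)$, where $\mathrm{eff}(c)=\sum_l\Phi^{n-l}Vc_l$ is its *effect*. Appendix A verifies two counting facts.

**(G1)** Words of $n$ moves have at most $(3Rn)^d$ different effects.

**(G2)** Words with entries in $\{0,\dots,R\}$, supported on $b\ge2$ given equally spaced times, have at least $R(b/2)^d$ different effects.

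### 2.2. Images and Order Parameters

The target $X$ has moves drawn from a prior $P$. Unless stated otherwise, $P$ is stationary and ergodic, with entropy rate $h$.

Each reachable site $(i,x)$, $1\le i\le N$, carries a response $y(i,x)$ from a finite alphabet. Given $X$, the responses are independent, with law $P_{\rm on}$ if $x=X_i$ and $P_{\rm off}$ otherwise. These two laws, which we call the *cue*, are distinct and strictly positive. Write $\rho=\log(P_{\rm on}/P_{\rm off})$.

We charge a loss for each misplaced site. The Bayes risk per site is $1-q_N$, where
$$q_N=\max_{\hat x}\frac1N\sum_{i=1}^N\Pr(\hat x_i=X_i)$$
and the maximum is over all estimators. The curve is *hidden* if $q_N\to0$, and *visible* if $\liminf q_N>0$.

The Rényi divergence is $D_{1+\gamma}=\gamma^{-1}\log E_{\rm on}e^{\gamma\rho}$. Put
$$D=E_{\rm on}\rho,\qquad D^*=D_{1+1/d},\qquad K=D-h,\qquad K^*=D^*-h.$$
For independent moves, $K$ is the parameter in Theorem 4 of Yuille et al. Jensen's inequality gives $K^*>K$.

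## 3. Finding Curves in the Ultra Regime

### 3.1. The Lower Bound

**Theorem 1.** *On any of the above lattices, let $P$ be stationary. Suppose there are sets $\mathcal T_n$ of $n$-move words with $P(\mathcal T_n)\to1$ and $\limsup n^{-1}\log|\mathcal T_n|<D^*$. Then the curve is visible. In particular, it is visible for every ergodic prior with $K^*>0$.*

**Proof:** The last sentence follows from the first part and the Shannon–McMillan theorem.

Define the probability distribution $P_*=P_{\rm on}e^{(\rho-D^*)/d}$. Let $a=D(P_*\|P_{\rm on})$ and $b=D(P_*\|P_{\rm off})$. Then $a=(E_*\rho-D^*)/d$ and $b=a+E_*\rho$, so
$$b=(d+1)a+D^*.\tag{2}$$
Choose histograms $\phi_n$ of $n$ samples converging to $P_*$. Let $p$ and $p'$ be the probabilities that $n$ samples from $P_{\rm on}$, respectively $P_{\rm off}$, have histogram $\phi_n$. Stirling's formula gives $p=e^{-na+o(n)}$ and $p'=e^{-nb+o(n)}$.

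By (2), $|\mathcal T_n|p'/p^{d+1}$ tends to zero exponentially. We can therefore fix $n$ with $P(\mathcal T_n)\ge1/2$ and
$$\theta:=\frac{4e}{p}\Big(\frac{12Rn}{p}\Big)^d|\mathcal T_n|\,p'<1.\tag{3}$$

Cut the rows into $L=\lfloor N/n\rfloor$ bands of $n$ rows. A *piece* is the part of a path in one band. It is *bright* if its word lies in $\mathcal T_n$ and its responses have histogram $\phi_n$. Let $\hat x$ be a path with the most bright pieces. The target has at least $pL/2$ bright pieces on average, so $\hat x$ does too.

Call a bright piece *false* if it shares no site with the target. Condition on $X$ and put $k=\lceil pL/4\rceil$. We bound the probability that some path has $k$ false pieces.

* Their bands $j_1<\dots<j_k$ can be chosen in $\binom Lk\le(4e/p)^k$ ways.
* Set $j_0=0$. By (G1) and the arithmetic–geometric mean inequality, the states preceding these bands can be chosen in at most $\prod_l(3Rn(j_l-j_{l-1}))^d\le(12Rn/p)^{dk}$ ways.
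* Each chosen state begins a false piece with probability at most $|\mathcal T_n|p'$, independently for different bands.

The probability is thus at most $\theta^k$. Hence $\hat x$ has on average at least $pL/2-k-L\theta^k$ bright pieces that touch the target. This gives $\liminf q_N\ge p/(4n)$. □

For fixed $n$, dynamic programming computes $\hat x$ in time polynomial in $N$.

**Corollary 1.** *If $P$ is ergodic and $K<0<K^*$, then $0<\liminf q_N\le\limsup q_N<1$.*

**Proof:** Only the last inequality remains. The mutual information between $X$ and the image is at most the divergence of the image law given $X$ from pure clutter, which is $ND$. Since $H(X)\ge Nh$, the conditional entropy of $X$ is at least $N|K|$.

The move $t_i$ is determined by $X_{i-1}$ and $X_i$. So the moves can be guessed with average error probability at most $2(1-q_N)$. If $q_N\to1$ along a subsequence, Fano's inequality makes the conditional entropy $o(N)$ along it, a contradiction. □

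Thus the all-or-nothing jump on the tree gives way to a band of partial recovery, for every ergodic prior.

### 3.2. High-Level and Generic Models

Let the true prior $P_H$ be ergodic, with entropy rate $h_H$. Let $P_G$ be a finite-order Markov model with positive transition probabilities and entropy rate $h_G$. The Amari condition of Yuille et al., taken per move, says that $E_H[-\log P_G(t_0\mid\text{past})]=h_G$.

**Corollary 2.** *Assume the Amari condition and $K_G^*:=D^*-h_G>0$. Then a positive fraction of the curve is located by an estimator that depends on $P_H$ only through the band length $n$.*

**Proof:** Take $0<\epsilon<K_G^*$ and $\mathcal T_n=\{c:P_G(c)\ge e^{-n(h_G+\epsilon)}\}$. This set has at most $e^{n(h_G+\epsilon)}$ elements, and $P_H(\mathcal T_n)\to1$ by the ergodic theorem. Use the estimator of Theorem 1. □

The cost of the approximation is $K_H^*-K_G^*=h_G-h_H$, exactly as on the tree. If this cost is less than $D^*-D$, the generic model works in part of the ultra regime of the high-level model.

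### 3.3. The Planar Pyramid

For $d=1$ the infimum in (1) is over the empty set. This follows from the quadratic statistic of Chatterjee and Zeitouni (2018), who were motivated by Lacoin (2010). We include the deduction to explain why Section 4 needs $d\ge2$.

**Theorem 2.** *On the pyramid with $d=1$, the curve is visible for every prior and every cue.*

**Proof:** Choose a function $\zeta$ of the response with $E_{\rm off}\zeta=0$ and $E_{\rm on}\zeta=1$. Pad the image with simulated clutter; randomization cannot increase $q_N$. Use $L$ bands of $n$ rows as before. Box $(j,k)$ consists of the sites of band $j$ with $|x-kRn|\le2Rn$. Its statistic is
$$T=\sum\frac{\zeta(y(i,x))\,\zeta(y(i',x'))}{i'-i},$$
summed over pairs of its sites with $i<i'$ and $|x-x'|\le R(i'-i)$.

Condition on $X$. The mean of $T$ is zero if the target misses the box. It is $(1+o(1))n\log n$ if the target lies in the box in all $n$ rows.

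In both cases the variance is $O(n^2\log n)$. To see this, centre the variables. The quadratic part has variance $O(n^2\sum_{g\le n}1/g)$. The linear part is present only in the second case. There a site at horizontal distance $\Delta$ from the target is paired only with target sites at least $\Delta/(2R)$ rows away. Its coefficient is therefore $O(\log(10Rn/(1+\Delta)))$, and these coefficients have square sum $O(n^2)$.

Call a box bright if $T>\frac12n\log n$. By Chebyshev's inequality, we can fix $n$ so that both error probabilities are at most $1/100$. Among the at most $3^L$ chains of boxes with $k_1=0$ and $|k_{j+1}-k_j|\le1$, choose one with the most bright boxes. One such chain contains the target, so the chosen chain has at least $0.99L$ bright boxes on average.

The probability that some chain has at least $L/2$ bright boxes missed by the target is at most $3^L2^L100^{-L/2}$, which tends to zero. So for large $L$ the target touches on average at least $L/4$ chosen boxes. Throughout the band of a touched box, it is within $3Rn$ of the box centre. Guessing uniformly in that range gives $\liminf q_N\ge1/(24Rn+4)$. □

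## 4. Priors That Attain the Bound

Call a cue *weak* if
$$\Big(\sum_y\frac{P_{\rm on}(y)^2}{P_{\rm off}(y)}\Big)^2\le1+\frac R{400}.\tag{4}$$

**Theorem 3.** *Consider a pyramid with $d\ge2$, or the turning lattice. For all $h_0,\epsilon>0$ there are a stationary ergodic prior of entropy rate at most $h_0+\epsilon$ and a constant $C$ such that*
$$q_N\le CN^{-1/2}$$
*for all $N$ and all weak cues with $D^*\le h_0$.*

Taking $h_0=D^*$ and using Theorem 1 gives (1). Moreover, over all weak cues, this single prior gives a visible curve when $K^*>0$ and a hidden curve when $K^*\le-\epsilon$.

We first build a process that spreads almost as fast as the lattice allows. We then lower its entropy by coding, while keeping that spread.

### 4.1. An Unpredictable Base Process

Let $\omega$ be a uniformly random 2-adic integer, that is, an infinite string of fair bits with addition by carrying. A *dyadic interval* of length $2^s$ is a run of $2^s$ times starting at some $i$ with $i+\omega\equiv0\pmod{2^s}$.

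For a time $i\in\mathbb Z$, let $\beta$ be the number of trailing zeros of $i+\omega$. Let $a\in\{0,\dots,2^\beta-1\}$ be the number formed by the $\beta$ bits above its lowest nonzero bit. The *level* of $i$ is $j=2^\beta+a$. The times of level $j$ form an arithmetic progression with difference $2^{2\beta+1}\le2j^2$, and the densities of the levels sum to one.

Put $\ell_j=2^{j+2\beta+1}$. This sequence is increasing, and $\ell_j\le2j^22^j$. A *group* of level $j$ is the set of level-$j$ times in one dyadic interval of length $\ell_j$. It consists of $2^j$ equally spaced times.

Given $\omega$, draw the following independent *variables*.

* Each group chooses uniformly among the effects available to it in (G2), measured at the end of its interval. It realizes that effect by a fixed word depending only on the level and the effect.
* Each time receives a *jitter*, with independent entries uniform on $\{-R+1,\dots,0\}$.

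The move at time $i$ is the sum of its group's move and its jitter. This defines the *base process*.

For $g\ge1$, let $j(g)$ be the largest $j$ with $2\ell_j\le g$, or zero if there is none. Define
$$\pi(g)=R^{-1}2^{-d\max(j(g)-1,\,0)},\qquad\pi(0)=1.$$
Since $g<2\ell_{j(g)+1}$ and $d\ge2$,
$$\sigma:=\sum_{g\ge1}\pi(g)\le\frac{32}R\sum_{j\ge0}(j+1)^22^{-j}=\frac{384}R,\qquad \pi(g)\le C_\kappa g^{-\kappa}\quad(\kappa<d).\tag{5}$$

From now on $X$ and $X'$ share $\omega$ and are otherwise independent. They *meet* at time $i$ if $X_i=X_i'$.

**Lemma 1.** *Let $(a_l,b_l]$ be disjoint nonempty intervals of positive times. One can select a variable of $X'$ supported in each interval so that, conditionally on $\omega$ and all other variables, and for any values $z_l$,*
$$\Pr(X'_{b_l}-X_{b_l}=z_l\text{ for all }l)\le\prod_l\pi(b_l-a_l).$$

**Proof:** In an interval of length $g$, select a complete group of level $j(g)$, or a jitter if $j(g)=0$. By (G2) and the invertibility of $\Phi$, its contribution to the state at the end of the interval is uniform on at least $1/\pi(g)$ values. It does not affect states before the interval. Taken in time order, each condition therefore allows at most one value of the corresponding variable. □

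### 4.2. Lowering the Entropy

Let $m$ be a large power of two. A *block* is a dyadic interval of length $m$. Jitters and groups with $\ell_j\le m$ are *fast*, and the other groups are *slow*.

The word in a block is a sum $c+s$ of a fast word and a slow word. Given $\omega$, the fast words are independent, with a common law $\nu$. The slow times occupy the same positions in every block, and their proportion tends to zero as $m\to\infty$. So there are only $e^{o(m)}$ possible slow words.

Set $M=\lceil e^{(h_0+3\epsilon/4)m}\rceil$. A *codebook* lists, for each possible effect $u$ of a fast word, $M$ fast words $c(u,1),\dots,c(u,M)$ with effect $u$.

The *coded prior* is obtained from the base process as follows. In each block, replace the fast word $c$ by $c(u,w)$, where $u=\mathrm{eff}(c)$ and $w$ is a fresh uniform index. The effect of every complete block is unchanged.

For any fixed codebook this prior is stationary and ergodic (Appendix B). A block has at most $e^{o(m)}(3Rm)^dM$ possible words, and there are $m$ possible block alignments. So the entropy rate is at most $h_0+\epsilon$ for large $m$.

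We now choose the codebook. Put $\Lambda=(1+R/390)^{1/2}$, so that $(\Lambda^2-1)\sigma\le64/65$. For one block of the pair $X,X'$, we use the following terms.

* Its *configuration* is $\tau=(z,s,s',u,u')$, where $z$ is the offset $X'-X$ just before the block.
* The offset $z$ is *near* if some two paths entering with that offset can meet in the block. By (G1), there are at most $n_m:=m(3Rm)^{2d}$ near offsets.
* The block is a *copy* if $(u,w)=(u',w')$.
* $O$ is the number of meetings in the block.

Define
$$f_0(\tau)=E_{\rm base}[\Lambda^O\mid\tau],\qquad f(\tau)=E_{\rm coded}[\Lambda^{O\mathbf 1\{\text{no copy}\}}\mid\tau].$$
Both equal one when $z$ is not near. Let $\mathrm{err}(u,u')$ be the maximum of $(f-f_0)_+$ over $z,s,s'$. Let $\delta$ be its mean when $u,u'$ are the effects of independent $\nu$-words.

**Lemma 2.** *There is a codebook with $\delta\le M^{-1/2}e^{o(m)}$.*

**Proof:** Draw the words $c(u,w)$ independently from $\nu(\cdot\mid u)$. Fix $\tau$ and put $f_2(\tau)=E_{\rm base}[\Lambda^{2O}\mid\tau]$.

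The quantity $f(\tau)$ is an average of $M^2$ terms indexed by $(w,w')$. A copy term equals $1\le f_0$. Every other term has mean $f_0$ and second moment $f_2$. Each term shares a codeword with at most $4M$ terms. Hence, over the choice of codebook, $f$ has mean at most $f_0$ and variance at most $4f_2/M$. It follows that
$$E(f-f_0)_+\le2\sqrt{f_2/M}.$$

Now fix $z,s,s'$ and average over $u,u'$. Expand
$$\Lambda^{2O}=\sum_A(\Lambda^2-1)^{|A|}\,\mathbf 1\{\text{meeting at every time in }A\}.$$
The variables selected by Lemma 1 inside a block are fast. So the average of $f_2$ is at most $\sum_{p\ge0}((\Lambda^2-1)\sigma)^p\le65$.

Apply Jensen's inequality and sum over the $e^{o(m)}$ triples $(z,s,s')$ with $z$ near. The mean of $\delta$ satisfies the stated bound, so some codebook does. □

Fix such a codebook. It does not depend on the cue.

### 4.3. The Cost of Returning to the Target

Let block 0 be the block containing time 0, and number the following blocks $1,\dots,L$. Fix $\kappa\in(0,d)$. For a set $\mathcal L=\{k_1<\dots<k_r\}\subseteq\{1,\dots,L\}$, put $k_0=0$ and
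$$\Gamma(\mathcal L)=\prod_{l=1}^rC_0\,n_m\,(k_l-k_{l-1})^{-\kappa}.$$

**Lemma 3.** *There is a constant $C_0$, independent of $m$, $L$ and $\mathcal L$, with the following property. In the base process, condition on $\omega$ and on the fast words of both paths in the blocks of $\mathcal L\cup\{0\}$. Then*
$$E\Big[\prod_{k\in\mathcal L}\mathbf 1\{z_k\text{ near}\}\prod_{1\le k\le L,\ k\notin\mathcal L}\Lambda^{O_k}\Big]\le C_0\,\Gamma(\mathcal L).$$

**Proof:** Put $\chi=\Lambda-1$, so that $\chi\sigma<1$. Expand the second product over sets of meeting times, with weight $\chi$ per meeting. Also sum over the at most $n_m$ near values of each $z_{k_l}$.

Let $(a,b]$ be the gap between blocks $k_{l-1}$ and $k_l$. Its length is $(g-1)m$, where $g=k_l-k_{l-1}$. Meeting times $i_1<\dots<i_p$ cut it into $p+1$ intervals, and the offset is prescribed at the right end of each. Only the last interval can be empty.

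All these intervals avoid the blocks on which we conditioned. Lemma 1, applied to all gaps at once, therefore supplies a factor $\pi(\text{length})$ for each interval. The resulting sum factorizes over the gaps.

If $g=1$, the gap contributes one. If $g\ge2$, one of its $p+1$ intervals has length at least $g/(2p+2)$. Bound that factor by (5), and sum freely over the other $p$ lengths. The gap contributes at most
$$\sum_{p\ge0}(p+1)\,C_\kappa\Big(\frac{2p+2}{g}\Big)^\kappa(\chi\sigma)^p(1+\sigma^{-1})\le C_0g^{-\kappa}.$$
Meetings after block $k_r$ contribute at most $\sum_p(\chi\sigma)^p\le C_0$. □

### 4.4. Proof of Theorem 3

**Parameters.** The function $\psi(\gamma)=\log E_{\rm on}e^{\gamma\rho}$ is convex. For the cues in the theorem, $\psi(1/d)\le h_0/d$ and $\psi(1)\le\log\Lambda$. So one $\gamma\in(1/d,1)$, close enough to $1/d$, satisfies $\psi(\gamma)\le\gamma(h_0+\epsilon/4)$ for all of them.

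Choose $\kappa\in(1/\gamma,d)$. Choose $\eta\in(0,\epsilon/4]$ with $e^\eta(1+R/400)^{1/2}\le\Lambda$. The variables $\xi_i=\rho(y(i,X_i))+\eta$ are independent of each other and of $X$, and they satisfy
$$Ee^{\xi_i}\le\Lambda,\qquad Ee^{\gamma\xi_i}\le e^{\gamma(h_0+\epsilon/2)}.\tag{6}$$

Reveal $\omega$ to the observer, and extend the image to the end of a block, say block $L$. Both changes can only help the observer. Everything below is conditional on $\omega$.

Let $E'$ denote averaging over $X'$ alone, and let $O_{\rm tot}$ be the total number of meetings. Define
$$W=E'\,e^{\sum_i\rho(y(i,X_i'))},\qquad W_\eta=E'\,e^{\sum_i\rho(y(i,X_i'))+\eta O_{\rm tot}}.$$
Thus $W$ is the likelihood ratio of the image against pure clutter. We will show that, for a suitable fixed $m$,
$$EW_\eta^\gamma\le C_1\quad\text{uniformly in }L,\ \omega\text{ and the cue}.\tag{7}$$

**Separating the copies.** Let $S_k$ be the sum of $\xi_i$ over the meetings in block $k$. Average over the responses off the target, using $E_{\rm off}e^\rho=1$. By concavity,
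$$EW_\eta^\gamma\le EF^\gamma,\qquad F=E'\prod_{k=0}^Le^{S_k}.$$

In a copy block the fast words cancel, so the set of meeting times is determined by $(z,s,s')$. Let $\mathcal O$ be the family of sets that arise in this way with $z$ near. It has $e^{o(m)}$ members. Placing these sets in block $k$, put
$$B_k=\sum_{A\in\mathcal O}\exp\sum_{i\in A}\xi_i.$$
The inequality $(\sum a_l)^\gamma\le\sum a_l^\gamma$ and (6) give
$$M^{-\gamma}EB_k^\gamma\le e^{-\gamma\epsilon m/4+o(m)}.\tag{8}$$

For every $k\ge1$,
$$e^{S_k}\le e^{S_k\mathbf 1\{\text{no copy}\}}+\mathbf 1\{\text{copy},\ z_k\text{ near}\}\,B_k.$$
Expand the product, and let $\mathcal J$ be the set of blocks in which the second term is chosen. This gives $F\le\sum_{\mathcal J}F_{\mathcal J}\prod_{k\in\mathcal J}B_k$, where
$$F_{\mathcal J}=E'\Big[e^{S_0}\prod_{k\in\mathcal J}\mathbf 1\{\text{copy},\ z_k\text{ near}\}\prod_{k\ge1,\ k\notin\mathcal J}e^{S_k\mathbf 1\{\text{no copy}\}}\Big].$$
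The variable $F_{\mathcal J}$ depends only on $X$ and on the $\xi_i$ outside the blocks of $\mathcal J$. Subadditivity, independence and concavity therefore give
$$EF^\gamma\le\sum_{\mathcal J}(EB_1^\gamma)^{|\mathcal J|}(EF_{\mathcal J})^\gamma.\tag{9}$$

**Comparison with the base process.** In $EF_{\mathcal J}$, first average over the $\xi_i$ using (6). Then condition on the fast words of block 0, the slow variables, and all effects $u_k,u_k'$.

These data fix every configuration $\tau_k$. The index pairs $(w_k,w_k')$ remain independent, and each block is a copy with probability at most $1/M$. Hence
$$EF_{\mathcal J}\le\Lambda^mM^{-|\mathcal J|}\,E\Big[\prod_{k\in\mathcal J}\mathbf 1\{z_k\text{ near}\}\prod_{k\ge1,\ k\notin\mathcal J}f(\tau_k)\Big].$$

Insert the bound $f(\tau_k)\le f_0(\tau_k)+\mathbf 1\{z_k\text{ near}\}\,\mathrm{err}(u_k,u_k')$. Expand again, and let $\mathcal K$ be the set of blocks in which the error term is chosen.

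Given the fast words of block 0, the configurations have the same joint law as in the base process. In that process, the product of the remaining factors $f_0(\tau_k)$ is the conditional mean of the product of the corresponding $\Lambda^{O_k}$. So Lemma 3 applies with $\mathcal L=\mathcal J\cup\mathcal K$. The error factors are independent, and are fixed by the conditioning in that lemma. Averaging them last gives
$$EF_{\mathcal J}\le C_0\Lambda^mM^{-|\mathcal J|}\sum_{\mathcal K:\ \mathcal K\cap\mathcal J=\emptyset}\delta^{|\mathcal K|}\,\Gamma(\mathcal J\cup\mathcal K).$$

Substitute this into (9), use subadditivity once more, and group the terms by $\mathcal L$:
$$EF^\gamma\le(C_0\Lambda^m)^\gamma\sum_{\mathcal L}\big(M^{-\gamma}EB_1^\gamma+\delta^\gamma\big)^{|\mathcal L|}\,\Gamma(\mathcal L)^\gamma\le(C_0\Lambda^m)^\gamma\sum_{r\ge0}\theta_m^r,$$
where
$$\theta_m=\big(M^{-\gamma}EB_1^\gamma+\delta^\gamma\big)\,(C_0n_m)^\gamma\sum_{g\ge1}g^{-\kappa\gamma}.$$

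The last sum is finite because $\kappa\gamma>1$. This is the step that requires a Rényi order above $1+1/d$. The first factor is exponentially small in $m$, by (8) and Lemma 2, while $n_m$ is polynomial. Fix $m$ large enough that $\theta_m\le1/2$ and the entropy bound of Section 4.2 holds. This proves (7).

**From the moment to the Bayes risk.** Given the target and the image, the posterior mass of paths with $O_{\rm tot}\ge k$ is at most $\min(1,e^{-\eta k}W_\eta/W)$. Since $W$ is the likelihood ratio, $\Pr(W<t)\le t$. Take $t=e^{-\eta k/2}$ and use $\min(1,x)\le x^\gamma$. A sample from the posterior then meets the target at least $k$ times with probability at most
$$e^{-\eta k/2}+C_1e^{-\gamma\eta k/2}.$$
So its expected number of meetings is at most a constant $C_2$.

Let $\mu_i$ be the posterior law of $X_i$. The expected number of meetings equals $\sum_iE\sum_x\mu_i(x)^2$. By the Cauchy–Schwarz inequality,
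$$Nq_N\le\sum_{i=1}^NE\max_x\mu_i(x)\le\sqrt{C_2N}.\qquad\square$$

## 5. Summary and Conclusions

On the lattices studied here, the tree threshold $K=0$ never marks the point where an ergodic curve disappears. The curve stays partly visible throughout $K^*>0$, and a generic model exploits this at the same entropy cost as on the tree. For $d\ge2$ and weak cues, no better guarantee can be given in terms of the entropy rate. The resulting Rényi orders are $3/2$ for curves in volumes and $4/3$ for the planar turning lattice. As $d\to\infty$, $K^*$ tends to $K$.

These results do not contradict the tree theorem of Yuille et al. or their expected counts of distractors. The fraction guaranteed by Theorem 1 can be very small, so it need not show up in simulations of modest size. Also, $K^*$ is the best bound over all priors, and a particular prior may give a visible curve at negative $K^*$.

We have not settled the boundary case $K^*=0$, whether (1) holds for strong cues with short moves, or the case of correlated clutter.

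## Appendix A: Counting Effects

For the pyramid, the counts in (G1) and (G2) are $(2Rn+1)^d$ and $(Rb+1)^d$.

For the turning lattice, $\mathrm{eff}(c)=\big(\sum_l(n-l+1)c_l,\ \sum_lc_l\big)$. This takes at most $(Rn(n+1)+1)(2Rn+1)\le(3Rn)^3$ values, which gives (G1).

For (G2), index the chosen times by $l=1,\dots,b$. The effect is an injective function of $(\sum c_l,\sum lc_l)$. Fix $\sum c_l=Rk$ with $0\le k\le b$. Start with the first $k$ entries equal to $R$, and shift one unit one place to the right at a time until the last $k$ entries equal $R$. This produces $Rk(b-k)+1$ values of $\sum lc_l$. Summing over $k$ gives at least $R(b^3-b)/6\ge R(b/2)^3$ effects.

## Appendix B: Ergodicity of the Coded Prior

A time shift replaces $\omega$ by $\omega+1$ and relabels the variables, so the prior is stationary.

Let $G$ be a function of the moves in a finite window, and let $G_i$ be its shift by $i$. Given $\omega$, the variables $G_i$ and $G_{i'}$ are independent unless their windows meet a common block or group.

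Fix $J$. If the window of $G_i$ contains only levels at most $J$, this happens for a bounded number of indices $i'$. The remaining indices $i$ form a periodic set, whose density tends to zero as $J\to\infty$. Hence the conditional variance of $N^{-1}\sum_{i\le N}G_i$ tends to zero.

The conditional mean of this average is an ergodic average for the map $\omega\mapsto\omega+1$. That map is ergodic, so the conditional mean tends to $EG$. The averages therefore converge to $EG$ in mean square, which proves ergodicity.
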